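# THE SMOOTHED CONSTANT OF UNIFORM WEAK SHARP MINIMA FOR MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Zheng proved that a convex piecewise linear multiobjective problem has weak sharp minima with one constant for all Pareto optimal values, and they asked for this constant. In the worst case it is arbitrarily small. We find its order when Gaussian noise of level $\sigma$ is added to the constant terms and, as one common linear term, to the objectives. The coefficient vectors are otherwise arbitrary, of norm at most one. Fix the number $n$ of objectives and consider all Pareto solutions in a ball of radius $R$. With probability $1-\varepsilon$, their common constant is at least $\sigma^{n+1/2}$ on the feasible set and at least $\sigma^{n+3/2}$ on the whole space, up to factors polynomial in the problem size, $R$ and $1/\varepsilon$. For nonconvex problems with binary variables whose coefficients are also perturbed, the exponent is $3n/2$ for uniform local sharpness and $3/2$ for near uniform bounded sharpness. All four exponents are optimal. The method also gives polynomial constants, on the feasible set, for convex quadratic objectives (with a square root residual) and for linear objectives under any solid ordering cone.

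**Key words.** Multiobjective optimization, uniform weak sharp minima, smoothed analysis, error bound.

**AMS subject classifications.** 49K40, 90C29, 90C31

## 1. Introduction and main results

A function $\psi$ has weak sharp minima on a set $\Omega$ if, for some $\kappa>0$,
$$\kappa\, d(x,\operatorname{argmin}_\Omega\psi)\le \psi(x)-\inf_\Omega\psi\qquad\forall x\in\Omega$$
(cf. [7]). This inequality turns errors in the objective value into errors in the solution. Its use in convergence analysis therefore depends on the size of $\kappa$.

Let $X=\mathbb R^d$ carry the Euclidean norm, with closed unit ball $B_X$, and consider
$$\mathbb R^n_+\text{-}\min\ f(x):=(f_1(x),\dots,f_n(x))\quad\text{subject to }\varphi_j(x)\le0,\ \ j\in G_0. \tag{MOP}$$
We write $\Omega$ for the feasible set, $S_w$ for the set of weak Pareto solutions and $V$ for the set of Pareto optimal values. For $y\in V$ let $S(y):=\Omega\cap f^{-1}(y)$. The distance to the whole solution set was estimated by Deng and Yang [9] for linear problems, and later for piecewise linear ones (cf. [22]). Hu, Yang and Zheng [13] observed that such estimates do not control the distance to an individual set $S(y)$. They introduced *uniform weak sharp minima*: there exists $\kappa>0$ such that
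$$\kappa\, d(x,S(y))\le\sum_{i=1}^n[f_i(x)-y_i]_++\sum_{j\in G_0}[\varphi_j(x)]_+\qquad\forall (x,y)\in X\times V. \tag{1.1}$$
They proved (1.1) for convex piecewise linear data. Without convexity, they proved a bounded version outside a small set of values. At the end of [13] they ask how $\kappa$ can be found, and what happens for quadratic objectives.

A formula for the sharpness constant is easy to give (Lemma 3.1), but it does not reveal how large the constant is. No worst-case bound exists, as the problem of minimizing $\delta x$ on $[0,1]$ shows. A small random perturbation removes one such near tie. Uniformity, however, requires that near ties be absent from all Pareto faces at once. There are exponentially many candidates for these faces, and the perturbation itself decides which of them occur. This motivates us to study the constant in the smoothed sense of Spielman and Teng [20].

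Let $G_0,G_1,\dots,G_n$ partition $\{1,\dots,m\}$, with $G_i\ne\emptyset$ for $i\ge1$, and let $a_1,\dots,a_m\in B_X$. For $(b,c)\in\mathbb R^m\times X$, let (PLMOP) denote (MOP) with
$$p_i(x):=\max_{j\in G_i}(\langle a_j,x\rangle-b_j),\qquad f_i(x):=p_i(x)-\langle c,x\rangle,\qquad\varphi_j(x):=\langle a_j,x\rangle-b_j. \tag{1.2}$$
After scaling, every convex piecewise linear problem on $X$ can be written in this form with $c=0$.

**Definition 1.1.** *We call (PLMOP) $\sigma$-perturbed if $b=\bar b+\beta$, where $\bar b$ is fixed and the entries of $\beta$ and $c$ are independent $N(0,\sigma^2)$ variables. For $\bar x\in S_w$ put*
$$\kappa(\bar x):=\inf_{x\in\Omega\setminus\{\bar x\}}\frac{\max_i(f_i(x)-f_i(\bar x))}{\|x-\bar x\|},\qquad \kappa_R:=\inf\{\kappa(\bar x):\bar x\in S_w\cap RB_X\},$$
*where $\inf\emptyset=+\infty$.*

Throughout, $0<\sigma\le1$, $R\ge1$ and
$$M:=d+m+n,\qquad\Gamma:=15M^{5/2}R,\qquad K:=50M^{3/2}\Gamma^n. \tag{1.3}$$

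Section 2 contains the probabilistic tools. The main one bounds the probability of a near tie by the number of active sets met when $c$ moves along a random segment. In Section 3 we deduce that
$$\mathbb P(\kappa_R<t)\le K\,t\,\sigma^{-(n+1/2)}\qquad\forall t>0,$$
however badly conditioned the vectors $a_j$ are. It follows that, with probability at least $1-\varepsilon$, inequality (1.1) holds for all $y\in f(S_w\cap RB_X)$ with the constant $\varepsilon^2\sigma^{n+3/2}/(8MRK)$.

Section 4 treats unions of up to $2^k$ convex problems indexed by $k$ binary variables, whose coefficients are also perturbed. The bounds are polynomial in $k$. The exponent of $\sigma$ is $3n/2$ for local sharpness at all Pareto solutions in $RB_X$. It is $3/2$, for every $n$, for sharpness on $RB_X$ outside a small set of reference points. Section 5 shows that these four exponents are optimal, even for problems of size $O(\log(1/\sigma))$. Section 6 treats convex quadratic objectives and general partial orders.

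The closest earlier work is the following. An exact Hoffman constant for the solution mapping of a scalar linear program is given in [8]. For one objective, smoothed estimates are known for Renegar's condition number under perturbation of the whole matrix [11], and for stability radii over $0/1$ polytopes [12]. The smoothed number of Pareto solutions of purely discrete problems is bounded in [5, 18, 19], and that of vertices of projected integral polytopes in [15]. None of these works estimates a sharpness constant uniformly over a Pareto front.

Our count of active sets is a several-parameter form of an idea from the analysis of the simplex method [1, 2] (see also [14, 16]): most optimal bases have large slacks and large multipliers, and this keeps them apart. The examples adapt the folding construction of [4], which was used for smoothed lower bounds in [14].

## 2. Translations, monotone sets and boundary crossings

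We begin with two elementary lemmas.

**Lemma 2.1.** *Let $\omega$ be a vector with independent $N(0,\sigma^2)$ entries. Consider at most $e^{2M}$ Borel sets $E_\iota$, and vectors $v_\iota$ with $\|v_\iota\|\le\sigma/(2\sqrt M)$. If no point lies in more than $N$ of the sets $E_\iota+v_\iota$, then $\sum_\iota\mathbb P(\omega\in E_\iota)\le4N+1$.*

*Proof.* We may take $\sigma=1$. If $\langle u,v_\iota\rangle\le1$, the Gaussian density at $u$ is at most $e^{9/8}<4$ times the density at $u+v_\iota$. Also $\mathbb P(\langle\omega,v_\iota\rangle>1)\le e^{-2M}$. Hence $\mathbb P(\omega\in E_\iota)\le4\,\mathbb P(\omega\in E_\iota+v_\iota)+e^{-2M}$, and we sum over $\iota$. □

The next lemma combines Minty's parametrization [17] with a packing argument as in [10].

**Lemma 2.2.** *Let finitely many pairs $(\xi^\iota,\eta^\iota)\in\mathbb R^n\times\mathbb R^n$ and a number $\alpha>0$ satisfy*
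$$\langle\xi^\iota-\xi^{\iota'},\eta^\iota-\eta^{\iota'}\rangle\ge\alpha^2\qquad\forall\iota\ne\iota'.$$
*Suppose that, for each $i$, the numbers $\xi_i^\iota$ and $\eta_i^\iota$ lie in two intervals whose lengths have product at most $A_i$. Then there are at most $\prod_{i=1}^n(1+\sqrt{nA_i}/\alpha)$ pairs.*

*Proof.* Coordinates for which one interval is a point can be ignored. In the others, multiply $\xi_i$ and divide $\eta_i$ by the same positive number so that both lengths are at most $\sqrt{A_i}$. Then $\zeta_i:=\xi_i+\eta_i$ lies in an interval of length $2\sqrt{A_i}$.

For two different pairs, some term of the inner product is at least $\alpha^2/n$. The corresponding values of $\zeta_i$ then differ by at least $2\alpha/\sqrt n$. Thus a half-open cube of side $2\alpha/\sqrt n$ contains at most one of the points $\zeta$. Counting the cubes gives the bound. □

The following proposition is the key to our main results. It measures a boundary layer by crossing it with lines, as is common in the integral geometry of condition numbers [6]. Its feature is that only the sets which are actually selected are counted, although the selection depends on the random point. The events involved are assumed measurable. In our applications they are built from semialgebraic sets or from countable unions of compact sets.

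**Proposition 2.3.** *Let $\{D_\iota\}$ be a finite family of closed convex sets in $X$. Let $\omega$, $c$ and $w$ be independent random vectors with $c\sim N(0,\sigma^2I_d)$ and $w\sim N(0,\sigma^2I_d/d)$. Assign to each $(\omega,u)$ with $u\in X$ a set $\mathcal A(\omega,u)$ of indices, and put*
$$\mathcal N:=\Big|\bigcup_{|s|\le1}\mathcal A(\omega,c+sw)\Big|.$$
*Then, for every $t>0$,*
$$\mathbb P\big(\exists\,\iota\in\mathcal A(\omega,c):\ c\in D_\iota,\ c+tB_X\not\subset D_\iota\big)\le\frac{10\sqrt d\;t}{\sigma}\,\mathbb E\mathcal N. \tag{2.1}$$

*Proof.* Call $(\omega,u)$ bad if the event in (2.1) holds with $u$ in place of $c$, and let $p$ be the left-hand side of (2.1). Fix $s\in[-1,1]$ and put $c_s:=c+sw$. The density of $c_s$ is everywhere at least $(1+s^2/d)^{-d/2}\ge e^{-1/2}$ times that of $c$. So $(\omega,c_s)$ is bad with probability at least $e^{-1/2}p$.

Condition on a bad value of $(\omega,c_s)$, and take an index $\iota$ witnessing this. By separation there is a unit vector $e$ with
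$$\sup_{u\in D_\iota}\langle e,u\rangle<\langle e,c_s\rangle+t.$$
Conditionally, $\langle e,w\rangle$ is Gaussian with variance $\sigma^2/(d+s^2)\ge\sigma^2/(2d)$. Hence $|\langle e,w\rangle|\ge\sigma/(4\sqrt d)$ with conditional probability at least $1-1/(2\sqrt\pi)>0.7$. In that case one of the numbers $s\pm\delta$, where $\delta:=4\sqrt d\,t/\sigma$, lies outside the interval $T_\iota:=\{s'\in\mathbb R:c_{s'}\in D_\iota\}$.

Let $F_s$ be the event that some $\iota\in\mathcal A(\omega,c_s)$ satisfies $s\in T_\iota$ and $[s-\delta,s+\delta]\not\subset T_\iota$. We have shown that $\mathbb P(F_s)\ge0.7e^{-1/2}p\ge0.4p$. On the other hand, for each outcome and each $\iota$, such numbers $s$ form a set of measure at most $2\delta$. Fubini's theorem gives
$$0.8p\le\int_{-1}^1\mathbb P(F_s)\,ds\le2\delta\,\mathbb E\mathcal N,$$
which is (2.1). □

## 3. Uniform weak sharp minima for convex piecewise linear problems

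Put $G:=G_1\cup\dots\cup G_n$. Define the slacks
$$g_j(x):=-\varphi_j(x)\quad(j\in G_0),\qquad g_j(x):=p_i(x)-\langle a_j,x\rangle+b_j\quad(j\in G_i,\ i\ge1),$$
and the active set $J(x):=\{j:g_j(x)=0\}$. For $J\subset\{1,\dots,m\}$ let
$$D_J:=\Big\{\sum_{j\in J}\mu_ja_j:\ \mu_j\ge0,\ \sum_{j\in J\cap G}\mu_j=1\Big\}.$$
This polyhedron does not depend on $(b,c)$. To multipliers $\mu$ as above we associate the weights $\lambda_i:=\sum_{j\in J\cap G_i}\mu_j$, $i=1,\dots,n$. If $J=J(\bar x)$ and $u=\sum_{j\in J}\mu_ja_j$, the definitions give
$$\langle\lambda,p(x)-p(\bar x)\rangle-\langle u,x-\bar x\rangle=\sum_{j\in J}\mu_jg_j(x)\qquad\forall x\in X. \tag{3.1}$$

The next lemma is the usual dual description of sharpness (cf. [7]).

**Lemma 3.1.** *A point $\bar x\in\Omega$ belongs to $S_w$ if and only if $c\in D_{J(\bar x)}$. In this case*
$$\kappa(\bar x)=\sup\{t\ge0:\ c+tB_X\subset D_{J(\bar x)}\}.$$

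*Proof.* The point $\bar x$ belongs to $S_w$ exactly when it minimizes the polyhedral function $\psi:=\max_i(f_i-f_i(\bar x))$ on $\Omega$. The optimality condition for this is $c\in D_{J(\bar x)}$.

Next, $\kappa(\bar x)\ge t$ means that $\psi(x)\ge\langle u,x-\bar x\rangle$ for all $x\in\Omega$ and $u\in tB_X$. Equivalently, $\bar x$ remains a weak Pareto solution when $c$ is replaced by any point of $c+tB_X$. The first assertion now gives the formula. □

Let $\mathcal A(\beta,u)$ be the family of active sets of the weak Pareto solutions in $RB_X$ when $(b,c)=(\bar b+\beta,u)$. Define $\mathcal N$ as in Proposition 2.3.

**Lemma 3.2.** *For a $\sigma$-perturbed (PLMOP), $\ \mathbb E\mathcal N\le5M\Gamma^n\sigma^{1/2-n}$.*

*Proof.* Fix $w$ and put $\alpha:=\sigma/(6M^2)$. For $J\subset\{1,\dots,m\}$ and $j_0\in J\cap G$, let $E_{J,j_0}$ be the set of $(\beta,c)$ for which there exist $x\in\Omega\cap RB_X$, $s\in[-1,1]$ and $\mu\ge0$ such that $\mu_{j_0}\ge1/m$ and
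$$J(x)=J,\qquad c+sw=\sum_{j\in J}\mu_ja_j,\qquad\sum_{j\in J\cap G}\mu_j=1. \tag{3.2}$$
By Lemma 3.1, $\mathcal N$ is at most the number of these sets that contain $(\beta,c)$. There are at most $m2^m\le e^{2M}$ sets.

Let $v_{J,j_0}$ be the translation that adds $\alpha$ to $\beta_j$ for every $j\notin J$, and adds
$$\alpha\sum_{j\in J\cap G_0}a_j+\alpha\sum_{j\in J\cap G}(a_j-a_{j_0})$$
to $c$. Its norm is at most $3\alpha M\le\sigma/(2\sqrt M)$.

Since $J$ meets each of $G_1,\dots,G_n$, this translation leaves $p(x)$ and $J(x)$ unchanged and raises every inactive slack by $\alpha$. The equations in (3.2) are restored by adding $\alpha$ to $\mu_j$ for $j\in J\setminus\{j_0\}$ and subtracting $\alpha(|J\cap G|-1)$ from $\mu_{j_0}$. Since $\alpha\le1/m^2$, every point of $E_{J,j_0}+v_{J,j_0}$ admits a witness $(x,s,\mu)$ of (3.2) with
$$\mu_j\ge\alpha\quad(j\in J),\qquad g_j(x)\ge\alpha\quad(j\notin J). \tag{3.3}$$

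Now fix $(\beta,c)$, and choose one such witness for every $J$ that has one. Let $(x,s,\mu)$ and $(x',s',\mu')$ belong to $J\ne J'$. By (3.1) and (3.3),
$$\langle\lambda,p(x')-p(x)\rangle-\langle c+sw,x'-x\rangle\ge\alpha^2|J\setminus J'|.$$
Adding the same inequality with the roles exchanged, we obtain
$$\langle\lambda-\lambda',p(x')-p(x)\rangle+(s-s')\langle w,x-x'\rangle\ge\alpha^2. \tag{3.4}$$
Since the weights sum to one, the left-hand side equals $\langle\xi-\xi',\eta-\eta'\rangle$, where
$$\xi_i:=\lambda_i,\quad\eta_i:=p_n(x)-p_i(x)\quad(i<n),\qquad\xi_n:=s,\quad\eta_n:=\langle w,x\rangle. \tag{3.5}$$
Lemma 2.2 applies with $A_i=5R^2$ for $i<n$ and $A_n=4R\|w\|$. Allowing for the choice of $j_0$, no point lies in more than
$$m\,(\Gamma/\sigma)^{n-1}\big(1+12M^{5/2}R\sqrt{\|w\|}/\sigma\big)$$
of the translated sets. Apply Lemma 2.1 and average over $w$, using $\mathbb E\sqrt{\|w\|}\le\sqrt\sigma$. This gives $\mathbb E\mathcal N\le4m\Gamma^n\sigma^{1/2-n}+1$, and the lemma follows. □

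**Theorem 3.3.** *For a $\sigma$-perturbed (PLMOP),*
$$\mathbb P(\kappa_R<t)\le K\,t\,\sigma^{-(n+1/2)}\qquad\forall t>0.$$
*In particular, almost surely every $\bar x\in S_w\cap RB_X$ is a Pareto solution and $S(f(\bar x))=\{\bar x\}$.*

*Proof.* By Lemma 3.1, the event $\kappa_R<t$ is contained in the event of (2.1) for the sets $D_J$. Proposition 2.3 and Lemma 3.2 give the bound. Letting $t\to0$ shows that $\kappa_R>0$ almost surely, which implies the last assertion. □

Thus $y\mapsto S(y)$ is single-valued on $f(S_w\cap RB_X)$ and Lipschitz with constant $1/\kappa_R$. Next we admit infeasible points.

**Theorem 3.4.** *Let (PLMOP) be $\sigma$-perturbed and let $\varepsilon\in(0,1)$. Put*
$$t:=\frac{\varepsilon\sigma^{n+1/2}}{2K},\qquad L:=\frac{4MR}{\varepsilon\sigma}.$$
*With probability at least $1-\varepsilon$, all $\bar x\in S_w\cap RB_X$ and all $x\in X$ satisfy*
$$t\|x-\bar x\|\le\max_i(f_i(x)-f_i(\bar x))+L\sum_{j\in G_0}[\varphi_j(x)]_+. \tag{3.6}$$
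*On this event, (1.1) holds with $\kappa=t/L$ for all $y\in f(S_w\cap RB_X)$. It holds for all $y\in V$ if also $\Omega\subset RB_X$.*

*Proof.* By Theorem 3.3, $\kappa_R\ge t$ with probability at least $1-\varepsilon/2$. This settles the case $G_0=\emptyset$.

Otherwise let $\varrho:=\max_{x\in RB_X}\min_{j\in G_0}g_j(x)$, attained at $x_0$. Adding the same number to all $b_j$ adds it to $\varrho$. The mean of the entries of $\beta$ has variance $\sigma^2/m$ and is independent of their deviations from it. So $\varrho$ has a density bounded by $\sqrt m/(\sigma\sqrt{2\pi})$. Since $\varrho$ is independent of $c$,
$$\mathbb P\Big(0\le\varrho<\frac{2R(2+\|c\|)}{L}\Big)\le\frac{2R(2+\sqrt d)\sqrt m}{L\sigma\sqrt{2\pi}}\le\frac\varepsilon2.$$

Suppose that this event does not occur and that $\kappa_R\ge t$. Let $\bar x\in S_w\cap RB_X$, so that $\varrho\ge0$. For $x\ne\bar x$ put $u:=c+t(x-\bar x)/\|x-\bar x\|$. By Lemma 3.1, $u\in D_{J(\bar x)}$, say with multipliers $\mu$. Evaluating (3.1) at $x_0$ gives
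$$\varrho\sum_{j\in J(\bar x)\cap G_0}\mu_j\le2R(2+\|c\|).$$
Hence these $\mu_j$ are at most $L$. Evaluating (3.1) at $x$, and using $g_j\ge0$ for $j\in G$, now gives (3.6). The last assertions follow because $L\ge1$. □

## 4. The nonconvex case

Let $Z\subset\{0,1\}^k$ be arbitrary. For $z\in Z$, define $p_i(x,z)$, $f_i(x,z)$ and $\varphi_j(x,z)$ by (1.2) with
$$b_j(z):=\bar b_j(z)+\beta_j+\langle h,z\rangle.$$
Here the entries of $\beta$, $h\in\mathbb R^k$ and $c$ are independent $N(0,\sigma^2)$ variables. The functions $\bar b_j$ are arbitrary, subject to
$$|\bar b_j(z)-\bar b_j(z')|\le2R\qquad\forall z,z'\in Z. \tag{4.1}$$
We minimize $f$ over $\Omega:=\{(x,z)\in X\times Z:\varphi_j(x,z)\le0,\ j\in G_0\}$, and call this problem $(\mathrm{PLMOP})_Z$. It includes multiobjective mixed-binary linear programs. For this problem we put $M:=d+m+n+k$ in (1.3).

Perturbation cannot restore (1.1) here. Take $|x|\le1$, $f(x,0)=(x,-x/2)$ and $f(x,1)=(x/2,-x)$. The two image segments cross, also after any small perturbation, and (1.1) fails for Pareto values near the crossing. One must therefore either localize the inequality or omit some values. We treat both options.

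For the first, let $\kappa_R^{\rm loc}$ be the supremum of all $t\ge0$ such that
$$t\|x-\bar x\|\le\max_i(f_i(x,\bar z)-f_i(\bar x,\bar z))$$
whenever $(\bar x,\bar z)$ is a weak Pareto solution, $\|\bar x\|\le R$ and $(x,\bar z)\in\Omega$. This covers all feasible points at distance less than one from $(\bar x,\bar z)$.

For the second, associate with a reference point $v\in\mathbb R^n$ the function $\Phi_v:=\max_i(f_i-v_i)$. The weak Pareto solutions are exactly the minimizers of these functions on $\Omega$.

**Definition 4.1.** *A reference point $v$ is $t$-regular if every minimizer $(\bar x,\bar z)$ of $\Phi_v$ on $\Omega$ with $\|\bar x\|\le R$ satisfies*
$$t\|(x,z)-(\bar x,\bar z)\|\le\Phi_v(x,z)-\Phi_v(\bar x,\bar z)\qquad\forall(x,z)\in\Omega\text{ with }\|x\|\le R. \tag{4.2}$$

The right-hand side of (4.2) is at most $\max_i(f_i(x,z)-f_i(\bar x,\bar z))$.

**Theorem 4.1.** *Under (4.1), the following statements on $(\mathrm{PLMOP})_Z$ hold for every $t>0$.*

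(i) $\mathbb P(\kappa_R^{\rm loc}<t)\le(100M^2R)^nK\,t\,\sigma^{-3n/2}$.

(ii) *Each fixed $v\in\mathbb R^n$ fails to be $t$-regular with probability at most $10^5M^6R^2\,t\,\sigma^{-3/2}$.*

*Consequently, fix any probability measure on $\mathbb R^n$ and let $t=\varepsilon^2\sigma^{3/2}/(10^5M^6R^2)$. With probability at least $1-\varepsilon$, the $t$-regular reference points have measure at least $1-\varepsilon$.*

*Proof.* (i) Put $\omega:=(\beta,h)$. Let $\mathcal A(\omega,u)$ consist of the pairs $(z,J(x,z))$, where $(x,z)$ is a weak Pareto solution for $c=u$ and $\|x\|\le R$. Put $D_{(z,J)}:=D_J$. By Lemma 3.1, applied with $z$ fixed, the event $\kappa_R^{\rm loc}<t$ is contained in the event of (2.1). It remains to estimate $\mathbb E\mathcal N$.

Fix $w\neq0$, and put $\gamma:=\sigma/(6M^2)$ and $\alpha:=\gamma/(5MR)$. Define $E_{z,J,j_0}$ as in Lemma 3.2, adding the requirement that $(x,z)$ be a weak Pareto solution when $c$ is replaced by $c+sw$. There are at most $m2^{m+k}\le e^{2M}$ such sets.

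Follow the translation of Lemma 3.2 by the change
$$b_j(z')\ \mapsto\ b_j(z')-2\gamma\|z'-z\|_1\qquad\text{for all }j\text{ and }z'.$$
Since $\|z'-z\|_1$ is affine in $z'\in\{0,1\}^k$, this is a translation of $(\beta,h)$. The combined translation has norm at most
$$3\alpha M+2\gamma\sqrt k+2\gamma k\sqrt m\le3\gamma M^{3/2}=\sigma/(2\sqrt M).$$

After the translation, the witness satisfies (3.2) and (3.3), and $p(x,z)$ is unchanged. For $z'\ne z$, every $b_j(z')$ has decreased by at least $2\gamma-\alpha$. So a point $(x',z')$ that is feasible now was feasible before, and each $p_i(x',z')$ has increased by at least $2\gamma-\alpha$. The vector $c$ has moved by at most $2\alpha M$. As $(x,z)$ was a weak Pareto solution before, we now have
$$\max_i(p_i(x',z')-p_i(x,z))-\langle c+sw,x'-x\rangle\ge2\gamma-\alpha-4\alpha MR\ge\gamma \tag{4.3}$$
for all $(x',z')\in\Omega$ with $z'\ne z$ and $\|x'\|\le R$.

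Fix $(\beta,h,c)$, and choose one witness satisfying (3.2), (3.3) and (4.3) for each pair $(z,J)$ that has one. Take two witnesses with $z\ne z'$, and put $\Delta:=p(x',z')-p(x,z)$. Adding (4.3) to its counterpart gives
$$\max_i\Delta_i-\min_i\Delta_i+(s-s')\langle w,x-x'\rangle\ge2\gamma. \tag{4.4}$$

We use the coordinates (3.5). For $i<n$ the term $\langle h,z\rangle$ cancels in $\eta_i$, so by (4.1) $\eta_i$ lies in an interval of length $8R$. Cover this interval by half-open intervals of length $\gamma/2$, and cover the range of $s$ by intervals of length $\gamma/(2R\|w\|)$. This sorts the witnesses into at most
$$(1+16R/\gamma)^{n-1}(1+4R\|w\|/\gamma)$$
classes. By (4.4), all witnesses in one class have the same $z$, so they satisfy (3.4). By Lemma 2.2 with all $A_i=\gamma$, a class has at most $(1+\sqrt{n\gamma}/\alpha)^n\le\Gamma^n\sigma^{-n/2}$ members. Lemma 2.1 and $\mathbb E\|w\|\le\sigma$ now yield
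$$\mathbb E\mathcal N\le5M(100M^2R)^n\Gamma^n\sigma^{1-3n/2},$$
and Proposition 2.3 gives (i).

(ii) Minimizing $\Phi_v$ is a problem of the same form with one objective, and (4.1) is preserved. By (i) with $n=1$, inequality (4.2) fails for some point with $z=\bar z$ with probability at most $75000M^6R^2t\sigma^{-3/2}$.

For $z\ne\bar z$ we use the isolation argument of [3]. For $r=1,\dots,k$, let $\phi_r^0$ and $\phi_r^1$ be the infima of $\Phi_v$ over the feasible points with $\|x\|\le R$ and $z_r=0$ or $z_r=1$, respectively. If (4.2) fails at a point with $z_r\ne\bar z_r$, then both are finite and
$$|\phi_r^0-\phi_r^1|<\delta:=t(2R+\sqrt k).$$
Raising $h_r$ by some amount leaves $\phi_r^0$ unchanged and lowers a finite $\phi_r^1$ by at least that amount. So, given the other random variables, this event confines $h_r$ to an interval of length $2\delta$. Summing over $r$, the probability is at most $k\delta/\sigma\le3M^2Rt/\sigma$. This proves (ii).

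The last assertion follows from Fubini's theorem and Markov's inequality. □

## 5. Optimality of the exponents

A *signed sum* of $T_1,\dots,T_N$ is a number $\pm T_1\pm\dots\pm T_N$. We construct problems in which a tie occurs whenever one coordinate of $c$ hits a translate of such a sum.

**Lemma 5.1.** *Let $T_N>0$ and $T_r\ge2T_{r+1}$ for $r<N$. The points of $[-2T_1,2T_1]$ at distance more than $T_N$ from every signed sum form a set of measure at most $4(T_1-2^{N-1}T_N)$.*

*Proof.* Backward induction gives $T_r\ge T_N+\sum_{i>r}T_i$. Hence the $2^N$ open intervals of radius $T_N$ around the signed sums are disjoint and lie in $[-2T_1,2T_1]$. □

**Lemma 5.2.** *Let $0<\eta\le1/2$, $\theta:=2(1+\eta)/(1-\eta)$ and $\beta_r^\pm\in[1-\eta,1+\eta]$. Let $W_q>0$ and $W_r\ge2W_{r+1}$ for $r<q$. Put*
$$P:=\{(v_0,\dots,v_q):\ \pm\theta v_{r-1}-v_r\le\beta_r^\pm,\ \ r=1,\dots,q\}.$$
*For every signed sum $S$ of $W_1,\dots,W_q$, there is a segment in $P\cap[-1,1]^{q+1}$ on which $v_0$ is not constant and whose points all minimize $\sum_{r=1}^qW_r\theta^{-r}v_r-Sv_0$ on $P$.*

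*Proof.* Write $S=\sum_r\epsilon_1\cdots\epsilon_rW_r$ with $\epsilon_r=\pm1$. Put $\mu_q:=W_q$ and $\mu_r:=W_r+\epsilon_{r+1}\mu_{r+1}$. Then $\mu_r\ge W_r-\sum_{i>r}W_i>0$ and $S=\epsilon_1\mu_1$. Comparing coefficients gives
$$\sum_{r=1}^qW_r\theta^{-r}v_r-Sv_0=\sum_{r=1}^q\mu_r\theta^{-r}(v_r-\epsilon_r\theta v_{r-1}).$$
So a point of $P$ is a minimizer if, for every $r$, the constraint with sign $\epsilon_r$ is active.

Let $v_q$ run through $[-1/2,1/2]$ and set $v_{r-1}:=\epsilon_r(v_r+\beta_r^{\epsilon_r})/\theta$. If $|v_r|\le1-\eta$, then $0\le\epsilon_r\theta v_{r-1}\le2$. This gives $|v_{r-1}|\le1-\eta$ and $-\epsilon_r\theta v_{r-1}-v_r\le1-\eta$. By induction these points form the required segment. □

**Theorem 5.3.** *For every $n\ge1$ there is a constant $C_n$ with the following property. For all sufficiently small $\sigma$, with $\ell:=\log(1/\sigma)$, there are problems with $M,R\le C_n\ell$ for which the following hold with probability tending to one as $\sigma\to0$.*

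(i) *A $\sigma$-perturbed (PLMOP) with $n$ linear objectives has $\Omega\subset RB_X$ and $\kappa_R\le\sigma^{n+1/2}\ell^{C_n}$. For it, (1.1) fails for every $\kappa>\sigma^{n+3/2}\ell^{C_n}$.*

(ii) *A problem $(\mathrm{PLMOP})_Z$ with $n$ objectives, satisfying (4.1), has $\kappa_R^{\rm loc}\le\sigma^{3n/2}\ell^{C_n}$.*

For $n=1$, statement (i) shows that the exponent in Theorem 4.1(ii) is optimal as well.

*Proof.* Implied constants depend only on $n$, and $\tilde O$ also hides powers of $\ell$. Put
$$\eta:=\ell^{-3},\qquad\nu:=\sigma\ell^3,\qquad\rho:=\sigma\ell^7,$$
and take $\theta$ as in Lemma 5.2. There will be $O(\ell)$ variables and constraints. Each continuous variable is constrained to $[-2,2]$ before perturbation, and $R:=3\sqrt d$.

One entry of $c$, called $c_n$ below, is left random. We condition on all other noise entries and assume that they are at most $\sigma\ell$ in absolute value. This has probability $1-o(1)$. Every constant term is then perturbed by at most $\nu$, and all feasible $x$ lie in $RB_X$.

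*Step 1: blocks.* Let $\sigma\ell\le W\le1/\ell$, and let $q$ be the largest integer with $W\theta^{-2q}\ge\rho^2$. Then
$$q=O(\ell),\qquad\theta^{-q}\le\theta\rho/\sqrt W. \tag{5.1}$$
A block of weight $W$ has variables $u_0,\dots,u_q$. Write $v_r:=u_r/s_r$, where $s_0:=1$ and $s_r:=\max\{\ell W\theta^{-2r},\rho\}$ for $r\ge1$. The constraints and the cost of the block are
$$\frac{s_r}4(\pm\theta v_{r-1}-v_r)\le\frac{s_r}4\quad(r=1,\dots,q),\qquad\sum_{r=1}^qW\theta^{-2r}v_r.$$
In the variables $u$, the constraint vectors have norm at most one, and the cost coefficients are at most $1/\ell$.

Since $4\nu/\rho\le\eta$, the perturbed constraints have the form required in Lemma 5.2. For $r\geq1$, the term $-\langle c,x\rangle$ changes the coefficient of $v_r$ by at most
$$\nu s_r\le\max\{\nu\ell,\nu/\rho\}\,W\theta^{-2r}\le\eta W\theta^{-2r}.$$
So the perturbed coefficient is $W_r\theta^{-r}$, where $W_r/(W\theta^{-r})\in[1-\eta,1+\eta]$. In particular $W_r\ge2W_{r+1}$, and every signed sum of the $W_r$ has absolute value at most $W$.

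*Step 2: the objectives.* Take blocks $1,\dots,n-1$ of weight $W_*$ and length $q_*$, where $W_*$ is chosen later. Take a block $n$ of weight $\sigma\ell$ and length $q_n$. Denote by $x_i$ the variable $u_0$ of block $i$, and by $c_i$ the corresponding entry of $c$. Let $H$ be the sum of all costs. For $i<n$ put
$$\delta_i:=\frac{\sigma\ell}{W_*}\,\theta^{-q_n-(i-1)q_*},\qquad L_i:=4nW_*(x_i+\delta_ix_n),$$
and put $L_n:=-\sum_{i<n}L_i$. The unperturbed objectives are $H+L_1,\dots,H+L_n$. Their coefficient vectors have norm $o(1)$.

List the numbers $W_r$ of block $n$, followed by the numbers $\delta_iW_r$ of block $i$ for $i=1,\dots,n-1$. This gives $T_1,\dots,T_N$ with $N=q_n+(n-1)q_*$ and
$$T_r/(\sigma\ell\,\theta^{-r})\in[1-\eta,1+\eta]. \tag{5.2}$$
Lemma 5.1 applies, and its exceptional set has measure $O(\sigma\ell N\eta)=O(\sigma/\ell)$. Moreover $2T_1\ge\sigma\ell/2$, while $c_n-\sum_{i<n}\delta_ic_i$ is Gaussian with variance $\sigma^2$ and mean $o(\sigma)$. So with probability $1-o(1)$ there are signed sums $S_i$ of the numbers $W_r$ of block $i$ such that
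$$e:=c_n-\sum_{i<n}\delta_ic_i-\Big(S_n-\sum_{i<n}\delta_iS_i\Big)\quad\text{satisfies}\quad|e|\le T_N. \tag{5.3}$$

*Step 3: a nearly flat direction.* For $i<n$ put $\tau_i:=(c_i-S_i)/(4nW_*)$, so that $|\tau_i|\le1/(2n)$. Then $\lambda_n:=(1-\sum_{i<n}\tau_i)/n$ and $\lambda_i:=\lambda_n+\tau_i$ are nonnegative weights with sum one. The function $\langle\lambda,f\rangle$ separates over the blocks. In it, $x_i$ has coefficient $-S_i$ for $i<n$, and $x_n$ has coefficient $-S_n-e$.

Define $\bar x$ as follows. In block $i<n$, take the midpoint of the segment that Lemma 5.2 gives for $S_i$. In block $n$, take any minimizer of $\langle\lambda,f\rangle$. Then $\bar x$ minimizes $\langle\lambda,f\rangle$ on $\Omega$, so $\bar x\in S_w$.

Move block $n$ slightly towards a point of the segment for $S_n$ that differs from its present position. Move each other block along its own segment so that every $L_i$ keeps its value. This gives a feasible point $x\ne\bar x$, as close to $\bar x$ as we wish. All objectives change by the same amount $\Delta\ge0$, which is also the change of $\langle\lambda,f\rangle$. By Lemma 5.2,
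$$\Delta\le|e|\,|x_n-\bar x_n|\le T_N\|x-\bar x\|. \tag{5.4}$$

*Step 4: proof of (i).* Take $W_*=1/\ell$. By (5.1), $\theta^{-q_*}=\tilde O(\sigma)$ and $\theta^{-q_n}=\tilde O(\sigma^{1/2})$. Hence $\kappa_R\le T_N=\tilde O(\sigma^{n+1/2})$.

Include one further variable $\pi$, with the constraint $\rho\pi\le0$ and the cost $-\pi/\ell$ added to $H$. Its optimal value lies in $[-1,1]$ and makes this constraint active. Give $\pi$ this value in both $\bar x$ and $x$; the preceding argument is unaffected.

Now increase $\pi$ by $2\ell\Delta$ in $x$. At the new point every objective is at most its value at $\bar x$, and the total constraint violation is $2\ell\rho\Delta$. Almost surely $f(\bar x)\in V$ and $S(f(\bar x))=\{\bar x\}$, by Theorem 3.3. Thus (1.1) and (5.4) force $\kappa\le2\ell\rho T_N=\tilde O(\sigma^{n+3/2})$.

*Step 5: proof of (ii).* Take $W_*=\rho$, so that $\theta^{-q_*}=\tilde O(\sigma^{1/2})$. Let $q'$ be the largest integer with $2^{-q'}\ge\rho\ell$. Put $k:=(n-1)q'$ and $Z:=\{0,1\}^k$. Add $\zeta_i(z)$ to the $i$th objective, where
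$$\zeta_i(z):=\sum_{r=1}^{q'}2^{-r}z_{(i-1)q'+r}\quad(i<n),\qquad\zeta_n:=-\sum_{i<n}\zeta_i.$$
For $j=1,\dots,k$ put $\chi_j:=\sigma\ell^2\theta^{-N-j}$. Include a variable $\pi_j$, with the cost $\pi_j/\ell$ added to $H$ and the constraints
$$\tfrac12(\chi_jx_n-\pi_j)\le z_j,\qquad\tfrac12(-\chi_jx_n-\pi_j)\le1-z_j.$$
Condition (4.1) holds for small $\sigma$.

For fixed $z$, the least feasible value of $\pi_j$ is $(1-2z_j)\chi_jx_n$ plus a constant of size $O(\nu)$. Substituting this value adds $(1-2z_j)T_{N+j}$ to the coefficient of $x_n$ in every objective. Here $T_{N+j}$ does not depend on $z$ and satisfies (5.2). So the choice of $z$ supplies $k$ further signs in (5.3).

Steps 2 and 3, with $N+k$ in place of $N$, therefore give the following with probability $1-o(1)$. There exist $z$, a weak Pareto solution $\bar x$ of the problem with this $z$ fixed, and a feasible $x\neq\bar x$ satisfying (5.4) with the constant
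$$T_{N+k}=\tilde O(\sigma\cdot\sigma^{n/2}\cdot\sigma^{n-1})=\tilde O(\sigma^{3n/2}).$$

It remains to check that no point with $z'\ne z$ dominates $(\bar x,z)$. On $\Omega$ we have $v_r\ge-1-\eta$ for $r\ge1$ in each block, $\pi_j\ge-O(\nu)$ and $L_i=O(\rho)$. Also $c_n=O(\sigma\ell)$ by (5.3). Hence
$$f_i(x',z')\ge\zeta_i(z')-O(\rho)\qquad\forall(x',z')\in\Omega.$$
At $\bar x$, each $\pi_j$ is $O(\nu)$ and each block has perturbed cost $O(\rho)$. For block $n$ this follows by comparison with a point of its segment. Hence $f_i(\bar x,z)\le\zeta_i(z)+O(\rho)$.

The entries of $\zeta(z')-\zeta(z)$ sum to zero, and one of them has absolute value at least $2^{-q'}$. So some entry is at least $\rho\ell/n$. For that index $i$ and small $\sigma$, we get $f_i(x',z')>f_i(\bar x,z)$. Thus $(\bar x,z)$ is a weak Pareto solution, and (ii) follows. □

## 6. The quadratic case and the general vector partial order case

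In this section $\Omega:=\{x\in X:\langle a_j,x\rangle\le b_j,\ j=1,\dots,m\}$ with $a_j\in B_X$, and $J(x)$ is the set of active constraints. The pair $(b,c)$ is $\sigma$-perturbed as in Definition 1.1, and $M,\Gamma,K$ are given by (1.3). The objective is $f(x)=p(x)-\langle c,x\rangle e$, in one of two settings.

**(Q)** The order is the natural one, $e=(1,\dots,1)$, and $p_i(x)=\frac12\langle Q_ix,x\rangle+\langle q_i,x\rangle$. Here each $Q_i$ is symmetric positive semidefinite, $\|Q_i\|\le1$ and $\|q_i\|\le1$. We let $\Lambda$ be the unit simplex.

**(C)** The order is induced by a closed convex pointed cone $C\subset\mathbb R^n$ with nonempty interior, and $e+B_{\mathbb R^n}\subset C$. The map $p:X\to\mathbb R^n$ is linear with $\|p\|\le1$. We let $\Lambda:=\{\lambda\in C^+:\langle\lambda,e\rangle=1\}$, where $C^+$ is the dual cone. This is a compact convex subset of $B_{\mathbb R^n}$.

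In both settings, separation and the optimality conditions show that $\bar x\in\Omega$ is a weak Pareto solution if and only if
$$c=\nabla\langle\lambda,p\rangle(\bar x)+\sum_{j\in J(\bar x)}\mu_ja_j\qquad\text{for some }\lambda\in\Lambda\text{ and }\mu\ge0. \tag{6.1}$$
Define $\mathcal A$ and $\mathcal N$ as in Section 3.

**Lemma 6.1.** *In both settings, $\mathbb E\mathcal N\le5M\Gamma^n\sigma^{1/2-n}$.*

*Proof.* Repeat the proof of Lemma 3.2 without the index $j_0$, using (6.1) for $c+sw$ as the multiplier condition. Translate by adding $\alpha$ to $\beta_j$ for $j\notin J$ and $\alpha\sum_{j\in J}a_j$ to $c$. This leaves $x$ and $\lambda$ unchanged and gives (3.3). By convexity, (3.1) holds with $\ge$ in place of equality when $u$ is the right-hand side of (6.1). So (3.4) follows.

In (Q), use the coordinates (3.5); for $i<n$, $\eta_i$ varies by at most $4R+R^2\le5R^2$. In (C), $\lambda-\lambda'$ is orthogonal to $e$. For $i<n$, let $\xi_i$ and $\eta_i$ be the inner products of $\lambda$ and $-p(x)$ with the vectors of an orthonormal basis of $e^\perp$. Again $A_i=5R^2$ is admissible, and the rest of the proof is unchanged. □

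**Theorem 6.2.** *In setting (Q), let $\varepsilon\in(0,1)$ and $t:=\varepsilon\sigma^{n+1/2}/(2^{n+1}K)$. With probability at least $1-\varepsilon$, all $\bar x\in S_w\cap RB_X$ and all $x\in\Omega$ satisfy*
$$\|x-\bar x\|\le5(nR/t)^{3/2}\,(r+\sqrt r),\qquad\text{where } r:=\max_i(f_i(x)-f_i(\bar x)).$$

*Proof.* For nonempty $I\subset\{1,\dots,n\}$ and $J\subset\{1,\dots,m\}$, define the closed convex set
$$D_{I,J}:=\operatorname{co}\{q_i:i\in I\}+R\sum_{i\in I}Q_iB_X+\operatorname{cone}\{a_j:j\in J\}+tB_X.$$
Apply Proposition 2.3, with $2t$ in place of $t$, to all pairs $(I,J)$ with $J\in\mathcal A(\beta,c)$. By Lemma 6.1, with probability at least $1-\varepsilon$ all these pairs satisfy
$$c\in D_{I,J}\ \Longrightarrow\ c+2tB_X\subset D_{I,J}. \tag{6.2}$$

Let $\bar x\in S_w\cap RB_X$ and $J:=J(\bar x)$, and take $\lambda,\mu$ as in (6.1). Put $\delta:=t/(3nR)$ and $I:=\{i:\lambda_i\ge\delta\}$. Since $\delta\le1/n$, there is an index $i_0\in I$. For $i\notin I$, replace the gradient $Q_i\bar x+q_i$ in (6.1) by $q_{i_0}$. This changes the right-hand side by at most $n\delta(R+2)\le t$. Hence $c\in D_{I,J}$.

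Let $x\in\Omega$ and $u:=x-\bar x$. Since $\langle a_j,u\rangle\le0$ for $j\in J$, maximizing $\langle\cdot,u\rangle$ over both sets in the inclusion (6.2) gives
$$t\|u\|\le\max_{i\in I}\langle q_i-c,u\rangle+R\sum_{i\in I}\|Q_iu\|.$$
Expanding $f_i$ at $\bar x$ shows that $\langle q_i-c,u\rangle\le r+R\|Q_iu\|$. By (6.1),
$$r\ge\langle\lambda,f(x)-f(\bar x)\rangle\ge\tfrac12\sum_i\lambda_i\langle Q_iu,u\rangle.$$
Hence $\|Q_iu\|^2\le\langle Q_iu,u\rangle\le2r/\delta$ for $i\in I$. Therefore $t\|u\|\le r+2nR\sqrt{2r/\delta}$, which implies the assertion. □

The square root cannot be removed, as $f(x)=x^2/2-cx$ shows. Without perturbation, convex quadratic systems obey only the exponent $2^{-n}$ in general, even at one fixed value (cf. [21, 23]). The standard example is $f_1=x_1^2/2$ and $f_i=x_i^2/2-x_{i-1}$ for $i\ge2$, at the value $0$. So the perturbation improves the exponent to $1/2$, uniformly over $S_w\cap RB_X$.

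**Theorem 6.3.** *In setting (C), let $t>0$. With probability at least $1-Kt\sigma^{-(n+1/2)}$, all $\bar x\in S_w\cap RB_X$ and all $x\in\Omega$ satisfy*
$$t\|x-\bar x\|\le d(f(x)-f(\bar x),-C).$$

*Proof.* Apply Proposition 2.3 and Lemma 6.1 to $D_J:=p^*(\Lambda)+\operatorname{cone}\{a_j:j\in J\}$, where $p^*$ is the adjoint of $p$. With the stated probability, $c+tB_X\subset D_{J(\bar x)}$ for all $\bar x\in S_w\cap RB_X$. Maximizing $\langle\cdot,x-\bar x\rangle$ over both sets gives
$$t\|x-\bar x\|\le\max_{\lambda\in\Lambda}\langle\lambda,f(x)-f(\bar x)\rangle.$$
The right-hand side is at most $d(f(x)-f(\bar x),-C)$, because $\Lambda\subset C^+\cap B_{\mathbb R^n}$. □

No polyhedral replacement of $C$, as in [13, Theorem 4.1], is needed, and the bound does not depend on $C$.

## 7. Conclusions

For a fixed number of objectives and Pareto solutions in a given ball, a small random perturbation gives convex piecewise linear problems uniform weak sharp minima with an inverse polynomial constant. The sharp exponents also measure the cost of uniformity. On the feasible set, one reference point has the worst-case order $\sigma^{3/2}$. Requiring a common constant for all Pareto solutions costs a factor $\sigma$ for each further objective in the convex case. For local sharpness in the nonconvex case, it costs a factor $\sigma^{3/2}$.

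We have not optimized the powers of $M$ and $R$, and we do not know the best power of $\sigma$ in Theorem 6.2. It also remains open whether Theorem 4.1 holds with the same exponents when the binary variables are perturbed in the objectives only.
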